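# A Short Proof of the Query Complexity of $L^\#$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Vaandrager, Garhewal, Rot and Wißmann that $L^\#$ learns a Mealy machine with $n$ states and $k$ inputs from $O(kn^2+n\log m)$ output queries and at most $n-1$ counterexamples, where $m$ bounds the length of the counterexamples. The proof needs no ranking function. There are $kn^2$ conceivable transitions between the states of the hidden machine, and every rule application that asks queries, except the last, can be labelled with a different one. The argument covers every run of the original algorithm, with or without adaptive distinguishing sequences, and gives explicit constants.

## 1 Introduction

Active automata learning goes back to Angluin [1], who showed how to infer a finite automaton in polynomial time from a teacher that evaluates words and refutes wrong hypotheses. Rivest and Schapire [7] reduced the number of evaluated words to $O(kn^2+n\log m)$ by running a binary search on each counterexample. Here $k$ counts the inputs, $n$ counts the states, and $m$ bounds the length of the counterexamples.

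The $L^\#$ algorithm of Vaandrager, Garhewal, Rot and Wißmann [8] stores only a tree of observations, in which it looks for nodes that are *apart*, that is, observably different. Their main theorem [8, Theorem 3.14] says that $L^\#$ and its adaptive variant $L^\#_{\mathrm{ADS}}$ meet the bound of Rivest and Schapire. The proof uses a norm with three summands, one of which is quadratic to compensate for losses in another. The norm is shown to increase under each of four rules, and is then bounded from above.

We prove the same theorem for the same algorithms (Theorem 3.9), with three simplifications.

- **An injection replaces the norm.** A step that explores a transition is labelled with the true target of that transition. A step that excludes a target is labelled with that false target. No label can occur twice, so there are at most $kn^2$ such steps.
- **Counterexample processing reduces to co-transitivity.** The invariant of the binary search follows from the property that already justifies state identification. No calculation with output functions is needed.
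- **Simulations and consistency are not needed.** We treat the tree as a set of words and the consistency check as a search for a conflict. What an unsuccessful search implies plays no role.

We also supply a step that the original proof leaves implicit. A conflict found by the consistency check need not come from a counterexample, so its length needs a bound of its own (Lemma 3.8).

*Related work.* The algorithms, the use of apartness, and weak co-transitivity are due to [8]. From the proofs there we keep the halving measure for counterexamples, the positivity of the expected reward, the count of equivalence queries, and the bound on shortest witnesses. All of these are proved below.

Kruger, Junges and Rot [4] analyse an extension of $L^\#$, again with a ranking function. Wißmann [9] verifies in Agda a bound of $(k+1)n(n+1)+(n+1)\lceil\log_2 m\rceil+1$ queries, using a step counter and an invariant on the learner's states. His bound also holds when a query reveals only its last output, a model that we do not consider.

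The closest precedent for our count is in Laumen, Snel and Vaandrager [6]. For a different algorithm, which learns separating automata, they bound the informative identification queries by noting that each shrinks a candidate set. We borrow the terms *candidate* and *back propagation* from them. The same product $kn\cdot n$ appears as the size of the table in [7]. Isberner and Steffen [2] give a general account of binary search on counterexamples, and Kruger, Garhewal and Vaandrager [3] prove lower bounds for $L^\#$.

Section 2 introduces apartness. Section 3 describes the algorithm and states the results. All proofs are in Appendix A, and they use no result from the literature.

## 2 Mealy Machines and Apartness

Fix a set $I$ of $k\ge1$ inputs and a set $O$ of outputs. A *Mealy machine* $(Q,q_0,\delta,\lambda)$ has a finite state set $Q$, an initial state $q_0$, and total maps $\delta\colon Q\times I\to Q$ and $\lambda\colon Q\times I\to O$. These maps extend to words, with $\lambda(q,w)\in O^{|w|}$. Two states are *equivalent* if they give the same outputs on every word. Two machines are equivalent if their initial states are.

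Throughout, $\mathcal M=(Q,q_0,\delta,\lambda)$ is the hidden machine and $n$ is its number of equivalence classes of states. For $u\in I^*$, let $[u]$ be the class of $\delta(q_0,u)$. Let $\lambda_u(v)=\lambda(\delta(q_0,u),v)$ be the response to $v$ after $u$. Logarithms have base 2.

**Definition 2.1.** An *observation tree* is a finite, nonempty, prefix-closed set $T\subseteq I^*$, together with the outputs of $\mathcal M$ on its words. We write $\eta\vdash u\mathrel{\#}u'$ if
$$u\eta\in T,\qquad u'\eta\in T,\qquad \lambda_u(\eta)\ne\lambda_{u'}(\eta).$$
If such a *witness* $\eta$ exists, then $u$ and $u'$ are *apart*, written $u\mathrel{\#}u'$.

This is the tree of [8], with every node named by its access sequence. Apartness is symmetric and irreflexive, and it persists when $T$ grows.

**Lemma 2.2.** *In every observation tree:*

(a) *If $u\mathrel{\#}u'$, then $[u]\neq[u']$.*

(b) *(Weak co-transitivity.) If $\eta\vdash r\mathrel{\#}r'$ and $q\eta\in T$, then $q\mathrel{\#}r$ or $q\mathrel{\#}r'$.*

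(c) *(Back propagation.) If $uv\mathrel{\#}u'v$, then $u\mathrel{\#}u'$.*

## 3 Learning Algorithm

**Definition 3.1.** The teacher answers two kinds of queries.

- $\mathrm{OutputQuery}(w)$ returns $\lambda(q_0,w)$.
- $\mathrm{EquivQuery}(\mathcal H)$ accepts the Mealy machine $\mathcal H$ if it is equivalent to $\mathcal M$. Otherwise it returns a *counterexample*, a word on which their outputs differ.

The learner keeps an observation tree $T$ and a *basis* $S\subseteq T$, both initially $\{\varepsilon\}$. As in [8], every queried word and every counterexample enters $T$ with its prefixes and outputs.

Put $SI=\{si: s\in S,\ i\in I\}$. The *frontier* is $F=(SI\cap T)\setminus S$. The *candidates* of $q\in T$ are the basis words that are not apart from $q$. A frontier word without candidates is *isolated*.

The basis changes only by acquiring an isolated word. It therefore stays prefix-closed and pairwise apart. By Lemma 2.2(a),
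$$s\mapsto[s]\quad\text{is injective on }S. \tag{1}$$
In particular $|S|\le n$, and the words in $S\cup SI$ have length at most $n$.

### 3.1 Hypothesis construction

**Definition 3.2.** Suppose that $SI\subseteq T$ and no word is isolated. A *hypothesis* is a Mealy machine $\mathcal H$ with state set $S$ and initial state $\varepsilon$ such that, for all $s\in S$ and $i\in I$,
$$\lambda^{\mathcal H}(s,i)=\lambda_s(i)\qquad\text{and}\qquad\delta^{\mathcal H}(s,i)\text{ is a candidate of }si .$$
Write $h(w)=\delta^{\mathcal H}(\varepsilon,w)$. A *conflict* is a word $\sigma\in T$ with $\sigma\mathrel{\#}h(\sigma)$.

Once $\mathcal H$ is chosen it stays fixed, while conflicts refer to the growing tree. The only candidate of a basis word is that word itself. Hence a hypothesis exists under the stated assumptions, and induction on the length of $s$ gives
$$h(s)=s\ \text{ for }s\in S,\qquad\text{and so}\qquad h(h(u)v)=h(uv)\ \text{ for }u,v\in I^*. \tag{2}$$

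### 3.2 Main loop of the algorithm

$L^\#$ repeatedly applies any enabled rule from the following list. We call one application a *step*.

- **(R1)** If $q\in F$ is isolated, add $q$ to $S$.
- **(R2)** If $q\in SI\setminus T$, ask $\mathrm{OutputQuery}(q)$.
- **(R3)** If $q\in F$ has distinct candidates $r,r'$, choose $\eta\vdash r\mathrel{\#}r'$ and ask $\mathrm{OutputQuery}(q\eta)$.
- **(R4)** If $SI\subseteq T$ and no word is isolated, choose a hypothesis $\mathcal H$ and proceed as follows.
  1. If there is no conflict, ask $\mathrm{EquivQuery}(\mathcal H)$. If the teacher accepts, stop and return $\mathcal H$.
  2. Choose a conflict $\sigma$ and call $\mathrm{ProcCounterEx}(\mathcal H,\sigma)$.

In [8] the conflict is found by breadth-first search, or is the shortest conflicting prefix of the counterexample. We allow any conflict, so our results cover those choices.

We proceed top-down. The main loop needs its subroutines to terminate and to guarantee one property:

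> **(P)** In every (R3) step, and in every (R4) step that does not return, some frontier word loses a candidate.

For (R3) this is Lemma 2.2(b). Lemmas 3.4 and 3.5 establish it for (R4), and Lemma 3.6 does so for the adaptive version of (R3).

Thus (R2) explores a transition, while (R3) and (R4) exclude a wrong target for one. Up to equivalence, $\mathcal M$ has $kn$ transitions, each with one right target and $n-1$ wrong ones. This is the count behind the next theorem.

**Theorem 3.3.** *Every run of $L^\#$ or $L^\#_{\mathrm{ADS}}$ returns a machine equivalent to $\mathcal M$. Before the returning step, it takes at most $n-1$ steps of type (R1) and at most $kn^2$ other steps.*

### 3.3 Consistency checking

The test for a conflict in (R4) is a finite search and asks no queries. We only need to know that a conflict is available in item 2 when the teacher has rejected $\mathcal H$.

**Lemma 3.4.** *Once a counterexample to $\mathcal H$ has been added to $T$, one of its prefixes is a conflict.*

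### 3.4 Counterexample processing

The *depth* $d(w)$ of a word $w$ is the number of letters that follow its longest prefix in $S\cup SI$. Passing to a prefix does not increase the depth. Since $S$ is prefix-closed, every word in $T\setminus S$ has a unique prefix in $F$, and
$$d(qv)=|v|\ \text{ for }q\in F,\qquad d(sv)<|v|\ \text{ for }s\in S,\ v\ne\varepsilon. \tag{3}$$
Let $D=\max_{w\in T}d(w)$. The following procedure is Algorithm 3 of [8], with its tail recursion written as a loop.

> $\mathrm{ProcCounterEx}(\mathcal H,\sigma)$. While $d(\sigma)>0$:
>
> 1. Split $\sigma=\sigma_1\sigma_2$ with $|\sigma_2|=\lceil d(\sigma)/2\rceil$.
> 2. Choose $\eta\vdash\sigma\mathrel{\#}h(\sigma)$ and ask $\mathrm{OutputQuery}(h(\sigma_1)\,\sigma_2\,\eta)$.
> 3. If $\sigma_1\mathrel{\#}h(\sigma_1)$, replace $\sigma$ by $\sigma_1$. Otherwise replace it by $h(\sigma_1)\,\sigma_2$.

**Lemma 3.5.** *Started on a conflict $\sigma$, the procedure asks at most $\lceil\log(d(\sigma)+1)\rceil$ output queries and does not increase $D$. It ends with a conflict $q\in F$, so $q$ has lost the candidate $h(q)$ that it had when $\mathcal H$ was chosen.*

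### 3.5 Adaptive distinguishing sequences

In an adaptive output query, the learner sees each output before choosing the next input. For $U\subseteq T$, $i\in I$ and $o\in O$, put
$$U_i=\{ui: u\in U,\ ui\in T\},\qquad U_{i,o}=\{ui\in U_i:\lambda_u(i)=o\}.$$
The *expected reward* $E(U)\geq 0$ of [8] is defined by recursion over the finite tree:
$$E(U)=\max_{i:\,U_i\neq\emptyset}E_i(U),\qquad E_i(U)=\sum_{o:\,U_{i,o}\ne\emptyset}\frac{|U_{i,o}|}{|U_i|}\Bigl(|U_i|-|U_{i,o}|+E(U_{i,o})\Bigr),$$
where $\max\emptyset=0$.

The adaptive sequence $\mathrm{ADS}(U)$ runs as follows. While some $U_i$ is nonempty, send an input $i$ that attains the maximum, read the output $o$, and replace $U$ by $U_{i,o}$. All these sets and rewards refer to the tree as it was before the query.

The algorithm $L^\#_{\mathrm{ADS}}$ differs from $L^\#$ in two queries. In (R2) it sends $q$ followed by $\mathrm{ADS}(S)$. In (R3) it sends $q$ followed by $\mathrm{ADS}(U)$, where $U$ is the set of candidates of $q$.

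**Lemma 3.6.** *The word sent by $\mathrm{ADS}(U)$ is a suffix of a word that was already in $T$. If $U$ contains two words that are apart, then after sending $q$ followed by $\mathrm{ADS}(U)$, the word $q$ is apart from a member of $U$.*

### 3.6 Complexity

**Definition 3.7.** A run is *strategic* if it uses (R4) only when (R1), (R2) and (R3) are all disabled.

Let $m$ be the length of the longest counterexample returned by the teacher, with $m=1$ if there is none. The depth of a conflict enters the query count only through its logarithm, so a crude bound suffices.

**Lemma 3.8.** *Throughout every run of $L^\#$ or $L^\#_{\mathrm{ADS}}$, we have $D<m+kn^3$.*

**Theorem 3.9 (Query complexity).** *Every strategic run of $L^\#$ or $L^\#_{\mathrm{ADS}}$ returns a machine equivalent to $\mathcal M$ after at most*
$$kn^2+(n-1)\lceil\log(m+kn^3)\rceil\ \in\ O(kn^2+n\log m)$$
*output queries. At most $n-1$ equivalence queries precede the accepted one.*

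The bound of $n-1$ equivalence queries in [8] must likewise be read as excluding the accepted query, since the algorithm asks one even when $n=1$. The total is at most $n$, as stated in [5]. A learner that knows $n$ may omit an $n$-th query, because the proof shows that it is always accepted.

The bound on input symbols [8, Theorem 3.15] follows too. Its proof in [8] works with shortest witnesses, and we make that choice explicit.

**Theorem 3.10 (Symbol complexity).** *If (R3) uses shortest witnesses, then strategic $L^\#$ asks at most $kn^2+(n-1)\lceil\log m\rceil$ output queries, each of length less than $n+m$. For $n\in O(m)$, it therefore sends $O(kmn^2+nm\log m)$ input symbols.*

*Remark 3.11.* Theorem 3.10 needs some restriction on witnesses. Let $\mathcal M$ have two states, and let each of the inputs $a_1,\dots,a_k$ output the current state and move to the other state. After the counterexample $a_1a_1$, rules (R1) and (R2) give $S=\{\varepsilon,a_1\}$ and $T=S\cup SI$.

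Put $\eta_1=a_1$ and $\eta_j=a_j\eta_{j-1}$. For $j=2,\dots,k$, apply (R3) to the leaves $a_j$ and $a_1a_j$ with the witness $\eta_{j-1}\vdash\varepsilon\mathrel{\#}a_1$. These two queries make $\eta_j$ a witness in turn. This strategic run sends $\Omega(k^2)$ symbols, although $n=m=2$.

## 4 Conclusions and Future Work

The two terms in the query complexity of $L^\#$ have direct explanations. The term $kn^2$ counts the conceivable transitions of the hidden machine. The term $n\log m$ pays for at most one binary search per new state.

The count in Theorem 3.3 depends on (R3) and (R4) only through property (P), so it applies to any other terminating subroutines with that property. It would be interesting to see whether the labels also shorten the formal proof in [9], or can replace the ranking function in [4].

## A Omitted Proofs

### Proof of Lemma 2.2

(a) Equivalent states respond equally to every word.

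(b) The word $\lambda_q(\eta)$ cannot equal both $\lambda_r(\eta)$ and $\lambda_{r'}(\eta)$.

(c) The last $|\eta|$ letters of $\lambda_u(v\eta)$ form $\lambda_{uv}(\eta)$, and likewise for $u'$. So $\eta\vdash uv\mathrel{\#}u'v$ implies $v\eta\vdash u\mathrel{\#}u'$. ∎

### Proof of Theorem 3.3

We use Lemmas 3.4–3.6, whose proofs below do not depend on this theorem. They show that every step can be completed and that (P) holds.

By (1) there are at most $n-1$ steps of type (R1). Label every other non-returning step as follows.

- An (R2) step for the word $si$ gets the label $([s],i,[si])$.
- For an (R3) or (R4) step, use (P) to pick a frontier word $si$ and a candidate $t$ that it loses. The label is $([s],i,[t])$. Here $[t]\ne[si]$ by Lemma 2.2(a).

Suppose that two steps have the same label. The basis only grows, so by (1) they concern the same word $si$. If the third component is $[si]$, both are (R2) steps. This is impossible, since $si\in T$ after the first. Otherwise both remove a candidate of $si$, and by (1) it is the same candidate. This is impossible too, since apartness persists.

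There are only $n\cdot k\cdot n$ labels, so there are at most $kn^2$ labelled steps, and the run is finite. It cannot block, because (R4) is enabled whenever (R1) and (R2) are disabled. It therefore ends with a hypothesis that the teacher accepts. ∎

### Proof of Lemma 3.4

Take a prefix $ui$ of the counterexample, with $i\in I$, on whose last letter the two machines disagree. Then
$$\lambda_u(i)\ne\lambda^{\mathcal H}(h(u),i)=\lambda_{h(u)}(i).$$
Since $ui\in T$ and $h(u)i\in SI\subseteq T$, we have $i\vdash u\mathrel{\#}h(u)$. ∎

### Proof of Lemma 3.5

Consider an iteration that starts with a conflict $\sigma$, and put $\sigma'=h(\sigma_1)\sigma_2$. After the query we have $\sigma'\eta\in T$, so weak co-transitivity gives
$$\sigma'\mathrel{\#}h(\sigma)\qquad\text{or}\qquad h(\sigma_1)\sigma_2\mathrel{\#}\sigma_1\sigma_2 .$$
In the first case $\sigma'$ is a conflict, as $h(\sigma')=h(\sigma)$ by (2). In the second case $\sigma_1$ is a conflict, by back propagation. Hence line 3 selects a conflict.

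Write $\sigma=qv$ with $q\in F$. Then $\sigma_2$ is a nonempty suffix of $v$, and (3) gives
$$d(\sigma_1)=\lfloor d(\sigma)/2\rfloor,\qquad d(\sigma')<\lceil d(\sigma)/2\rceil,\qquad d(\sigma'\eta)<|\sigma_2\eta|\le d(\sigma\eta).$$
The first two relations show that the new depth is at most $\lfloor d(\sigma)/2\rfloor$, which gives the bound on queries. The third shows that $D$ does not increase, since $\sigma\eta$ was already in $T$.

The final conflict has depth $0$, and by (2) no basis word is a conflict. So it is a frontier word $si$. Moreover $h(si)=\delta^{\mathcal H}(s,i)$ was a candidate of $si$ when $\mathcal H$ was chosen. ∎

### Proof of Lemma 3.6

After the adaptive sequence has sent $v$, its current set $V$ consists of words $uv$ with $u\in U$. It sends a further input $i$ only if some $uvi$ lies in $T$. This proves the first claim.

For the second claim, the formula for $E_i$ shows the following whenever $V_i\neq\emptyset$:

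> $(*)$ If $V_i=V_{i,o}$ for some $o$, then $E_i(V)=E(V_i)$. Otherwise $E_i(V)>0$.

A set $U$ containing words $r\mathrel{\#}r'$ has $E(U)>0$, by induction on the length of a witness. Indeed, a witness is nonempty, say $i\eta$. If the second case of $(*)$ applies to $U$ and $i$, we are done. In the first case $\eta\vdash ri\mathrel{\#}r'i$, so $E(U)\ge E_i(U)=E(U_i)>0$.

Now suppose that after the query, $q$ is apart from no member of $U$. Consider a stage at which $v$ has been sent, the current set is $V$, and the next input $i$ produces $o$. Every $uvi\in V_i$ has $\lambda_{uv}(i)=o$, since otherwise $vi\vdash u\mathrel{\#}q$ after the query. So the next set is $V_{i,o}=V_i$, and $(*)$ gives $E(V)=E_i(V)=E(V_i)$.

The reward is thus constant along the sequence. But the sequence stops only at a set with reward $0$, which contradicts $E(U)>0$. ∎

### Proof of Lemma 3.8

Initially $D=0$. Counterexamples have depth less than $m$ by (3). Neither enlarging $S$ nor processing a conflict increases $D$.

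A query of (R2) or (R3) has the form $qv$, where $q\in SI$ and $v$ is a possibly empty suffix of a word already in $T$. This holds by Definition 2.1 for witnesses and by Lemma 3.6 for adaptive sequences. Words in $T$ have length at most $n+D$, so $d(qv)\le|v|\le n+D$. Each such query thus raises $D$ by at most $n$, and by Theorem 3.3 there are at most $kn^2$ of them. ∎

### Proof of Theorem 3.9

The run returns a correct machine by Theorem 3.3.

When a strategic run starts an (R4) step, (R1) and (R3) are disabled, so every frontier word has exactly one candidate. If the step does not return, then by (P) it leaves an isolated word. This disables (R4) until the basis has grown. Hence at most $n-1$ steps of type (R4) precede the returning one, and each asks at most one equivalence query.

By Lemmas 3.5 and 3.8, each of these steps asks at most $\lceil\log(m+kn^3)\rceil$ output queries. All other output queries come from the at most $kn^2$ steps of type (R2) or (R3), which ask one each. This gives the explicit bound. Finally,
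$$\log(m+kn^3)\le\log m+\log(2kn^3)=\log m+O(kn),$$
so the total is in $O(kn^2+n\log m)$. ∎

### Proof of Theorem 3.10

We show by induction along the run that $D<m$. Queries of (R2) have depth $0$, so by the first paragraph of the proof of Lemma 3.8 only (R3) needs attention.

Let $\eta$ be a shortest witness for the basis words $r\mathrel{\#}r'$, where $r$ entered the basis later than $r'$. Just before it entered, $r$ was isolated, so there was a witness $\eta'\vdash r\mathrel{\#}r'$. At that moment $r\in F$, so (3) and the induction hypothesis give $|\eta'|=d(r\eta')<m$. The present query therefore has depth $d(q\eta)=|\eta|\le|\eta'|<m$.

It follows that every queried word has length at most $n+D<n+m$. Repeating the count in Theorem 3.9 with $D<m$ gives at most $kn^2+(n-1)\lceil\log m\rceil$ output queries. ∎
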